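\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mydef}{Definition}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\din}{d_{\mathrm{in}}}

\begin{document}
\title{Arbitrarily Varying Networks:\\ A Simple Achievability Proof by Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit multicast over an acyclic network in which an omniscient adversary controls some intermediate nodes, and the source shares a short secret with every other node. The main theorem of Tian, Jaggi, Bakshi and Kosut states that efficient codes approach the worst-case min-cut of the network with the adversary's links deleted. We give a simpler, self-contained proof. The source pads each message polynomial so that its graph passes through one secret point per node, and a node checks a packet by one evaluation. The analysis uses interpolation, the bound on the number of roots of a polynomial, and Menger's theorem. It also lowers the blocklength for rate loss and error probability $\epsilon$ from $\Theta(1/\epsilon^2)$ to $\cO(\epsilon^{-1}\log\epsilon^{-1})$. Against a causal adversary, the code does not depend on the topology and its blocklength is polynomial in the network size. A different choice of coding coefficients handles an adversary who knows them in advance; this variant uses a topological order, and the constant in its blocklength is exponential in the network size.
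\end{abstract}

\section{Introduction}
Mixing packets inside a network lets a source multicast at the min-cut rate~\cite{ahlswede}, and random linear mixing suffices~\cite{ho}. Mixing also spreads errors. When an adversary may corrupt a bounded number of links, the optimal rate is known and can be reached efficiently~\cite{yeung,resilient}. An adversary who seizes nodes is harder to treat, and linear codes can then be suboptimal~\cite{polytope}.

Tian, Jaggi, Bakshi and Kosut~\cite{tian} studied the node-based problem when the source shares a short secret with each node. Their main theorem says that the adversary's links then cost no more than erased links. Their proof attaches to each packet a matrix of hashes for every node, built from linearized polynomials over a field of size exponential in the number of symbols per packet. It bounds the chance of a forgery by the Schwartz--Zippel lemma and takes decodability from~\cite{ho}. We know of no other proof of the theorem. The recent work of Sayyari and Langberg~\cite{sayyari} also treats adversarial nodes, but under connectivity assumptions and without pre-shared secrets.

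This paper proves the theorem with a simpler code. A packet is a polynomial together with its coefficient header, and nodes mix whole packets. Two short lemmas carry the proof: the packets are independent of the secret evaluation points, so forgeries fail; and one determinant stays nonzero as packets move along disjoint honest paths, so decoding succeeds. Linearized polynomials, hash matrices and the appeal to~\cite{ho} are not needed. The proof also covers two attacks that the argument in~\cite{tian} leaves untreated.

The ingredients have precedents. Checking a polynomial at each verifier's secret point, and the linearity of this check, come from the information checking protocol of Patra and Pandu Rangan~\cite{patra}, which descends from~\cite{rabin}. There the dealer picks the polynomial first and then sends its values privately. We reverse this order by interpolation, since our secrets precede the message. Linear authentication for network coding appears in~\cite{agrawal,oggier}. The closest schemes are those of Zhang \emph{et al.}~\cite{padding} and Wu \emph{et al.}~\cite{kepte}, which pad packets to satisfy pre-distributed linear checks. Following a basis along disjoint paths is the method of Jaggi \emph{et al.}~\cite{jaggi}. Nested fields, which we use against non-causal adversaries, appear in network error correction in~\cite{dikaliotis}. Our contribution is to combine these ideas into a short and complete proof of the theorem of~\cite{tian}.

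Section~\ref{sec:example} compares the two codes on a small network. Sections~\ref{sec:model} and~\ref{sec:main} give the model and the theorem, Section~\ref{sec:code} gives the code, and Section~\ref{sec:discussion} concludes. The proofs are in the appendices.

\section{An Illustrative Example}
\label{sec:example}
Alice, at node $v_0$, sends a message to Bob, at node $t$, over the five links
\[
(v_0,a),\quad (v_0,b),\quad (a,b),\quad (a,t),\quad (b,t).
\]
The adversary Calvin controls one of $a,b$. Either way one honest path remains, so the target rate is $1$. Suppose that he controls $a$ and sends zeros on $(a,t)$.

\subsection{Previous Work}
In~\cite{tian} each packet carries a hash header with a separate part for each node. A node tests the payload against its own part, mixes the payloads that pass, and copies the hash header. The error analysis bounds the probability that a wrong payload passes. Calvin has two other options.

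\emph{Altering another node's hash.} He sends $b$ a correct payload and changes only Bob's part of the hash header. Both packets at $b$ pass, with different hash headers, and \cite[Algorithm~2]{tian} does not say which to copy. If $b$ copies the altered one, Bob rejects a correct payload. This is known as tag pollution~\cite{ripple}.

\emph{Injecting correct packets.} Node $b$ sends $\lambda P+\lambda'P'$, where $P$ comes from Alice and $P'$ from Calvin. Every multiple of $P$ passes the test, so Calvin's link does not act as a deleted link. If he knows $\lambda$ and $\lambda'\ne0$ in advance, he takes $P'=-(\lambda/\lambda')P$ and cancels the payload.

\subsection{Scheme Sketch}
Each $v\in\{a,b,t\}$ shares a random point $(\alpha_v,\beta_v)$ with Alice. She reads her message as a polynomial $M(x)$ and picks $T$ of degree less than $3$ so that the graph of $X=x^3M+T$ contains all three points. Correct packets have the form $(c,cX)$, and $v$ accepts $(c,W)$ if $W(\alpha_v)=c\beta_v$.

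Since the $\beta_v$ are uniform, so is $T$, and $X$ says nothing about the $\alpha_v$. A wrong packet passes only if $\alpha_v$ happens to be a root of $W-cX$. Every node tests the entire packet, so the first attack is an ordinary forgery. The second attack fails with high probability if $b$ draws its coefficients after its inputs arrive. It also fails if $b$ accepts only values of $c$ in a subfield over which $\lambda,\lambda'$ are linearly independent.

\section{Definitions and Network Model}
\label{sec:model}
\subsection{Definitions}
Logarithms are to base $2$, and $F$ is the field with $q=2^m$ elements. The network is a directed acyclic graph $\cG=(\cV,\cE)$, possibly with parallel links, with maximum in-degree $\din$. Deleting a set $A$ of links gives $\cG_A$. We write $\text{min-cut}(v_0,t;\cG_A)$ for the least number of links whose removal from $\cG_A$ leaves no path from $v_0$ to $t$. By Menger's theorem, this is also the largest number of link-disjoint paths from $v_0$ to $t$ in $\cG_A$.

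\subsection{Network Model}
We use the model of~\cite{tian}.

\textbf{Network:} Alice, at $v_0$, multicasts a message in $F^{nr}$ to a set $\cD$ of destinations. Each link carries one packet of $\ell$ symbols. A node transmits after all its incoming packets have arrived.

\textbf{Shared secrets:} Each of the $k:=|\cV|-1$ nodes $v\neq v_0$ shares with Alice a uniform vector in $F^s$. These vectors are independent of each other and of the message.

\textbf{Adversary model:} Calvin controls $z$ nodes outside $\{v_0\}\cup\cD$ and chooses the packets on the set $A$ of their outgoing links. The other nodes are \emph{honest}. Let $\cA$ be the family of all such sets $A$, and put
\[
r:=\min_{A\in\cA}\ \min_{t\in\cD}\ \text{min-cut}(v_0,t;\cG_A).
\]
Calvin has unlimited computing power. He knows the network, the code, the message and the secrets of his own nodes, and he sees every packet. He is not given the secrets of honest nodes.

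In~\cite{tian} his knowledge is described as causal in Section~II and as non-causal in Fig.~3, so we treat both cases.
\begin{itemize}
\item A \emph{causal} Calvin sees each packet, and the coefficients used to form it, when it is sent. He may choose adaptively which ready link transmits next.
\item A \emph{non-causal} Calvin is also given, at the start, all coding coefficients and the packets that Alice mixes. He can thus compute the traffic in advance, including the effect of any correct packets that he injects. Whether a forgery passes depends on an honest secret, and he learns this only by sending it.
\end{itemize}

\textbf{Code metrics:} The blocklength is $N=\ell m$ bits and the rate is $R=nr/\ell$. The error probability $P_e(A)$ is the probability that some destination fails to recover the message, maximized over Calvin's strategies. As in~\cite{tian}, a multiplication in $F$ is charged $\cO(m\log m)$ time.

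\section{Main Results}
\label{sec:main}
The following statement contains \cite[Theorem~1]{tian}. The shorter blocklength is an improvement, as is a factor $r$ in the cost at the source.

\begin{theorem}\label{thm:main}
Fix an acyclic network, and let Calvin be causal or non-causal. For every $\epsilon>0$ there is a code with
\begin{itemize}
\item $R\ge r-\epsilon$,
\item $P_e(A)\le\epsilon$ for every $A\in\cA$,
\item $s\le\epsilon N$,
\item $N=\Theta(1/\epsilon^2)$ or, if preferred, $N=\Theta(\epsilon^{-1}\log\epsilon^{-1})$, as $\epsilon\to0$,
\item running time polynomial in $N$, $|\cV|$ and $\din$, with the bounds of Table~\ref{tab:cost}.
\end{itemize}
In the causal case the code uses only $r$, $|\cE|$ and the list of nodes, and the constants in $N$ are polynomial in $|\cV|+|\cE|$. In the non-causal case it also uses a topological order of the links, and these constants gain a factor $\din^{\cO(|\cE|)}$.
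\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & In terms of $m,n$ & In terms of $N$\\ \hline
Source & $\cO(|\cV|\,r\,nm\log m)$ & $\cO(|\cV|\,rN\log N)$\\
Internal node & $\cO(\din nm\log m)$ & $\cO(\din N\log N)$\\
Decoder & $\cO((\din+r^2)nm\log m)$ & $\cO((\din+r^2)N\log N)$\\ \hline
\end{tabular}
\caption{Running times}
\label{tab:cost}
\end{table}

Like the table in~\cite{tian}, Table~\ref{tab:cost} counts the preparation, testing and decoding of packets. In both codes, forming a linear combination takes a further $\cO(\din N\log N)$ time per outgoing link. No rate above $r$ is achievable, because Calvin can send zeros \cite[Theorem~2]{tian}.

\section{Coding with Secret Points}
\label{sec:code}
Assume $r\ge1$, since otherwise there is nothing to prove. Fix disjoint sets $B_v\subseteq F$, one for each $v\ne v_0$, each of size at least $q/(2k)$. The secret of $v$ is a uniform pair $(\alpha_v,\beta_v)\in B_v\times F^r$, so $s=r+1$.\footnote{To obtain $\alpha_v$ from a uniform symbol of $F$, replace its first $\lceil\log k\rceil$ bits by the index of $v$. The discarded bits are independent of everything used in the code.}

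A \emph{packet} is a pair $(c,W)$, where $c\in F^r$ is its \emph{header} and $W\in F[x]$ has degree less than $n+k$. Thus $\ell=n+k+r$.

\textbf{Source encoder:} Alice reads the message as polynomials $M_1,\dots,M_r$ of degree less than $n$. The $k$ points $\alpha_v$ are distinct, so for each $i$ there is a unique $T_i$ of degree less than $k$ such that
\begin{equation}\label{eq:pad}
X_i:=x^kM_i+T_i\qquad\text{satisfies}\qquad X_i(\alpha_v)=\beta_{v,i}\quad\text{for all }v\ne v_0.
\end{equation}
She \emph{holds} the $r$ packets $(u_i,X_i)$, where $u_i$ is the $i$th unit vector.

\textbf{Verification and mixing:} A node $v\neq v_0$ holds those incoming packets $(c,W)$ that satisfy
\begin{equation}\label{eq:test}
W(\alpha_v)=\sum_{i=1}^r c_i\beta_{v,i},
\end{equation}
and discards the rest. On each outgoing link, every honest node, including Alice, sends a linear combination of the packets it holds, with fresh independent uniform coefficients from $F$. An empty combination is zero.

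\textbf{Decoder:} A destination selects $r$ held packets with linearly independent headers, solves their equations $W=\sum_i c_iX_i$ for the $X_i$, and drops the $k$ lowest coefficients of each $X_i$.

\begin{mydef}
A packet $(c,W)$ is \emph{genuine} if $W=\sum_i c_iX_i$. The \emph{ideal run} has the same message, secrets, random choices and adversarial strategy as the real run, but honest nodes test whether a packet is genuine instead of testing~\eqref{eq:test}.
\end{mydef}

Genuine packets form a vector space. In the ideal run, therefore, honest nodes send only genuine packets, and a destination decodes correctly whenever the headers it holds span $F^r$.

\begin{lemma}\label{lem:forge}
The real and ideal runs differ with probability at most $2k|\cE|\ell/q$. This holds even if Calvin knows $X_1,\dots,X_r$ and all coding coefficients from the start.
\end{lemma}

\begin{lemma}\label{lem:rank}
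Let Calvin be causal and let $t\in\cD$. In the ideal run, the headers held by $t$ span $F^r$ with probability at least $1-|\cE|/q$.
\end{lemma}

These lemmas, proved in Appendices~\ref{app:forge} and~\ref{app:rank}, are all that the causal case needs.

\textbf{Coefficients for a non-causal adversary:} Number the links $e=1,\dots,|\cE|$ so that the links into each node precede the links out of it. Let $\din^{|\cE|}$ divide $m$. Then $F$ has subfields $\mathbb{F}_2=F_0\subseteq F_1\subseteq\dots\subseteq F_{|\cE|}$, each of degree $\din$ over the previous one. Make two changes, in both the real and the ideal run:
\begin{itemize}
\item the coefficients for link $e$ are distinct elements of a fixed public basis of $F_e$ over $F_{e-1}$;
\item a packet arriving on link $e$ is also discarded if its header is not in $F_e^r$.
\end{itemize}
The basis is large enough because every node holds at most $\din$ packets; for Alice, note that $r\le\din$.

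\begin{lemma}\label{lem:fixed}
With these changes, Lemma~\ref{lem:forge} remains true, and in the ideal run the headers held by each destination span $F^r$ whatever Calvin sends.
\end{lemma}

The proof is in Appendix~\ref{app:rank}. Appendix~\ref{app:main} chooses the parameters and proves Theorem~\ref{thm:main}.

\section{Discussion and Conclusion}
\label{sec:discussion}
Placing the authentication inside the polynomial lets each node test the whole packet, and makes the set of correct packets a vector space. We close with two remarks.

\begin{itemize}
\item \emph{Overhead.} Authentication takes $k$ symbols per packet and $r+1$ secret symbols per node, against $kr^2$ and $r^2+r$ in~\cite{tian}. In the causal case a symbol has $m=\cO(\log N)$ bits, rather than $\Theta(\sqrt N)$. The bounds in terms of $N$ in Table~\ref{tab:cost} then hold even with schoolbook multiplication, since $\ell m^2=\cO(N\log N)$.

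\item \emph{General adversarial sets.} The proofs use only $r$ link-disjoint paths that avoid $A$ and run through honest nodes. They apply unchanged when Calvin controls no node and overwrites a set of links from an arbitrary family $\cA$. This gives \cite[Corollary~4.1]{tian}.
\end{itemize}

\appendices
\section{Proof of Lemma~\ref{lem:forge}}
\label{app:forge}
\begin{proof}
Fix the message. For each value of $\alpha=(\alpha_v)_v$, interpolation~\eqref{eq:pad} is a bijection from the values $(\beta_v)_v\in F^{kr}$ to the tuples $(T_1,\dots,T_r)$ of polynomials of degree less than $k$. This tuple is therefore uniform whatever $\alpha$ is. Hence $X=(X_1,\dots,X_r)$ is independent of $\alpha$.

Condition on $X$, the coding coefficients, Calvin's own randomness, and the points $\alpha_v$ of his nodes. By~\eqref{eq:pad} this fixes the $\beta_v$ of his nodes, so it fixes the whole ideal run. The point $\alpha_v$ of each honest node is still uniform on $B_v$.

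By~\eqref{eq:pad}, test~\eqref{eq:test} says that $\alpha_v$ is a root of
\[
W-\sum_{i=1}^r c_iX_i .
\]
So a genuine packet always passes. For any other fixed packet this polynomial is nonzero and has fewer than $\ell$ roots, so the packet passes with probability at most $\ell/|B_v|\le2k\ell/q$. In the ideal run honest nodes receive at most $|\cE|$ packets. Except with probability $2k|\cE|\ell/q$, the two tests agree on all of them, and then the two runs coincide by induction on the transmissions.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:rank} and~\ref{lem:fixed}}
\label{app:rank}
\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Fix $r$ link-disjoint paths from $v_0$ to $t$ in $\cG_A$. All their nodes are honest, so in the ideal run every packet sent along them is held by its receiver. Let row $i$ of the $r\times r$ matrix $C$ be the header most recently sent along path $i$, or $u_i$ if there is none. Initially $\det C=1$, and at the end $t$ holds all rows of $C$.

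Suppose that $\det C\ne0$ and a link $e$ of path $i$ is about to be used. Its tail holds packets with headers $g_1,g_2,\dots$, one of which is row $i$ of $C$, and sends a packet with header $\sum_j\lambda_jg_j$. Only row $i$ changes, and the new determinant is
\begin{equation}\label{eq:det}
\sum_j\lambda_jD_j,\qquad D_j:=\det(C\text{ with row $i$ replaced by }g_j).
\end{equation}
One of the $D_j$ equals $\det C\neq0$. The $D_j$ are determined by the past, while the $\lambda_j$ are uniform and independent of it. So~\eqref{eq:det} vanishes with probability $1/q$. Take a union bound over the links of the paths.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Neither change involves a secret, so the proof of Lemma~\ref{lem:forge} applies as written. An honest tail of link $e$ holds only headers in $F_{e-1}^r$. It therefore sends a header in $F_e^r$, which is not discarded. Update $C$ as above, taking the links in numerical order. Just before link $e$, the entries of $C$ and of the $g_j$ lie in $F_{e-1}$, and hence so do the $D_j$. The $D_j$ are not all zero, and the $\lambda_j$ are linearly independent over $F_{e-1}$. So~\eqref{eq:det} never vanishes.
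\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
We may assume $\epsilon\le1/2$. Put $\mu=1$ in the causal case and $\mu=\din^{|\cE|}$ in the non-causal case, and let $L=\mu(|\cV|+|\cE|)^2$. Take any integer $\ell\ge L/\epsilon$, and let $m$ be the least multiple of $\mu$ with $q=2^m\ge\ell^2$. Since $r\le|\cE|$, we have $\ell\ge(k+r)^2$, and so $n=\ell-k-r\ge\ell/2$.

\begin{itemize}
\item \emph{Rate:} $R=r-r(k+r)/\ell\ge r-L/\ell\ge r-\epsilon$.

\item \emph{Error probability:} By Lemmas~\ref{lem:forge} and~\ref{lem:rank}, or by Lemma~\ref{lem:fixed}, and since $|\cD|\le k$,
\[
P_e(A)\le\frac{2k|\cE|\ell+|\cD||\cE|}{q}\le\frac{3k|\cE|}{\ell}\le\frac L\ell\le\epsilon .
\]

\item \emph{Shared secrets:} $s=r+1\le L\le\epsilon N$. The causal code uses local randomness, as the code of~\cite{tian} does. If deterministic encoders are wanted, store each node's coefficients in its secret, and Alice's in that of a destination. Then $s\le r+1+|\cE|^2\le L$ still holds.

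\item \emph{Blocklength:} We have $2\log\ell\le m<2\log\ell+\mu$ and $N=\ell m$. The choice $\ell=\lceil L/\epsilon\rceil$ gives $N=\Theta(\epsilon^{-1}\log\epsilon^{-1})$. The larger choice $\ell=\lceil L/(\epsilon^2\log\epsilon^{-1})\rceil$ gives $N=\Theta(1/\epsilon^2)$. The constants are polynomial in $L$.

\item \emph{Complexity:} We count additions and multiplications in $F$. An inversion $y\mapsto y^{q-2}$ and a subfield test $y^{|F_e|}=y$ each take $\cO(m)$ of them. Also $(k+r)m\le2\sqrt\ell\log\ell+L=\cO(\ell)$.

For each $i$, Alice evaluates $x^kM_i$ at $k$ points and finds $T_i$ by Newton interpolation, in $\cO(k\ell+k^2m)=\cO(k\ell)$ operations. Testing a packet takes $\cO(\ell)$ operations by Horner's rule, and forming an outgoing packet takes $\cO(\din\ell)$. A destination selects $r$ independent headers and inverts their matrix in $\cO(\din r^2+rm)=\cO(\din\ell)$ operations, then applies the inverse in $\cO(r^2\ell)$. Multiplying by $\cO(m\log m)$ and using $\ell\le2n$ gives Table~\ref{tab:cost}.\qedhere
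\end{itemize}
\end{proof}

\begin{thebibliography}{99}
\bibitem{ahlswede} R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp.~1204--1216, 2000.

\bibitem{ho} T.~Ho, M.~M\'edard, R.~Koetter, D.~R. Karger, M.~Effros, J.~Shi, and B.~Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, pp.~4413--4430, 2006.

\bibitem{yeung} R.~W. Yeung and N.~Cai, ``Network error correction,'' Parts I and II, \emph{Commun. Inf. Syst.}, vol.~6, pp.~19--54, 2006.

\bibitem{resilient} S.~Jaggi, M.~Langberg, S.~Katti, T.~Ho, D.~Katabi, and M.~M\'edard, ``Resilient network coding in the presence of Byzantine adversaries,'' in \emph{Proc. IEEE INFOCOM}, pp.~616--624, 2007.

\bibitem{polytope} O.~Kosut, L.~Tong, and D.~N.~C. Tse, ``Polytope codes against adversaries in networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, pp.~3308--3344, 2014.

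\bibitem{tian} P.~Tian, S.~Jaggi, M.~Bakshi, and O.~Kosut, ``Arbitrarily varying networks: Capacity-achieving computationally efficient codes,'' arXiv:1605.01834, 2016.

\bibitem{sayyari} R.~Sayyari and M.~Langberg, ``Secret key-distribution over networks with node-based adversarial errors,'' arXiv:2606.19305, 2026.

\bibitem{patra} A.~Patra and C.~Pandu Rangan, ``Communication and round efficient information checking protocol,'' arXiv:1004.3504, 2010.

\bibitem{rabin} T.~Rabin and M.~Ben-Or, ``Verifiable secret sharing and multiparty protocols with honest majority,'' in \emph{Proc. ACM STOC}, pp.~73--85, 1989.

\bibitem{agrawal} S.~Agrawal and D.~Boneh, ``Homomorphic MACs: MAC-based integrity for network coding,'' in \emph{Proc. ACNS}, LNCS 5536, pp.~292--305, 2009.

\bibitem{oggier} F.~Oggier and H.~Fathi, ``An authentication code against pollution attacks in network coding,'' arXiv:0909.3146, 2009.

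\bibitem{padding} P.~Zhang, Y.~Jiang, C.~Lin, H.~Yao, A.~Wasef, and X.~Shen, ``Padding for orthogonality: Efficient subspace authentication for network coding,'' in \emph{Proc. IEEE INFOCOM}, 2011.

\bibitem{kepte} X.~Wu, Y.~Xu, C.~Yuen, and L.~Xiang, ``A tag encoding scheme against pollution attack to linear network coding,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol.~25, no.~1, 2014.

\bibitem{jaggi} S.~Jaggi, P.~Sanders, P.~A. Chou, M.~Effros, S.~Egner, K.~Jain, and L.~Tolhuizen, ``Polynomial time algorithms for multicast network code construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, pp.~1973--1982, 2005.

\bibitem{dikaliotis} T.~K. Dikaliotis \emph{et al.}, ``Multiple-access network information-flow and correction codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, 2011.

\bibitem{ripple} Y.~Li, H.~Yao, M.~Chen, S.~Jaggi, and A.~Rosen, ``RIPPLE authentication for network coding,'' in \emph{Proc. IEEE INFOCOM}, 2010.
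\end{thebibliography}
\end{document}
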